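# ITERATIVE DYNAMIC PROGRAMMING: A PROOF BY ONE CHAIN OF INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iterative Dynamic Programming (IDP), due to Silaghi and Berinde, searches $N$ observations for the segment that matches a Hidden Markov Model with the least average cost. We prove its termination and correctness with one chain of inequalities, written at the first run that brings no improvement. No monotonicity lemma, separate optimality criterion or division into cases is needed. As in the original theorem, some match must have finite cost and the Dynamic Programming routine must be deterministic. The initial value is arbitrary, and the optimum need not be unique. A count of lengths then bounds the number of runs by $N+2$. For a unique optimum the bound is $N+1$, and it is attained.

## 1 Introduction

Dynamic Programming (DP) finds a cheapest path through a Hidden Markov Model (HMM) when the cost of a path is the sum of the costs of its steps [11]. An average over a segment of unknown length is not such a sum. This difficulty arises, for example, when a keyword must be located in a recording.

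Silaghi and Berinde [10] charge a constant $\varepsilon$ for each observation outside the segment. They run DP, replace $\varepsilon$ by the average cost of the segment found, and repeat until the path no longer changes. Their Theorem 6 states that this yields the optimum. Its proof rests on separate lemmas for $\varepsilon$ equal to the optimal average and for $\varepsilon$ above it, the first being argued for a unique optimum. A further lemma on lengths gives a bound of roughly $N$ runs.

IDP is an instance of Dinkelbach's method for fractional programming [3]. Silaghi returned to the algorithm in [8], and its relation to fractional programming is the subject of [9]. The simplest earlier proof known to us is the finite form of Dinkelbach's argument, versions of which appear in [4, §7.3], [5, §3] and [6, §4]. It has three steps:

- **(a) Descent.** Each iterate is compared with its predecessor, to show that the ratio never gets worse.
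- **(b) Optimality.** An iterate that brings no progress is compared with the other feasible solutions, to show that it is optimal.
- **(c) Counting.** To bound the number of runs, the inequalities of consecutive runs are combined to show that the denominators decrease (see also [2, Lemma 3.1]).

We dispense with (a) by going directly to the first run that fails to improve. Before that run, descent holds by definition. At that run, one comparison with an optimal path gives both optimality and termination. We replace (c) by the pigeonhole principle. The comparison itself is a known inequality, credited in Section 5 and derived below from the definitions.

## 2 Notations

Let $X=\{x_1,\dots,x_N\}$ be the observations and $M$ an HMM with finitely many states. A *match* $Q$ consists of indices $1\le b\le e\le N$ and states $q^b,\dots,q^e$ of $M$ for which the cost

$$c(Q)=-\log P(q^b|q_G)-\sum_{n=b}^{e}\log P(q^n|x_n)-\sum_{n=b}^{e-1}\log P(q^{n+1}|q^n)-\log P(q_G|q^e)$$

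is finite. Here $q_G$ denotes the filler states placed before and after $M$. There are finitely many matches. We assume that there is at least one, since otherwise there is nothing to compute. The length of a match, its mean and the optimal mean are

$$\ell(Q)=e-b+1,\qquad \mu(Q)=\frac{c(Q)}{\ell(Q)},\qquad w=\min_Q\mu(Q). \tag{1}$$

A match of mean $w$ is called *optimal*. We fix any one of them, $Q^*$. These are the objects defined by Equations 2, 3 and 5 of [10].

The extended path $\overline Q$ assigns the other $N-\ell(Q)$ observations to the filler states, at a cost (negative log probability) of $\varepsilon$ each. Its total cost is

$$c(Q)+(N-\ell(Q))\,\varepsilon=N\varepsilon+\ell(Q)\,(\mu(Q)-\varepsilon).$$

A DP run returns an extended path of least total cost, and we write $D(\varepsilon)$ for its match. As in [10], the routine is deterministic, so $D$ is a function. Nothing else is assumed about how it breaks ties. Cancelling $N\varepsilon$, the definition of $S=D(\varepsilon)$ reads

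$$\ell(S)\,(\mu(S)-\varepsilon)\le \ell(Q)\,(\mu(Q)-\varepsilon)\qquad\text{for every match }Q. \tag{2}$$

In particular,

$$\ell(Q)=\ell(S)\ \Longrightarrow\ \mu(S)\le\mu(Q). \tag{3}$$

The routine in [10] also returns a score $w'$, the least mean among the matches with the same endpoints as $S$. By (3), this score is $\mu(S)$.

## 3 Iterative Dynamic Programming

**Theorem 1** (Theorem 6 of [10]) *Suppose that a match exists and that DP is deterministic. For every real initial value $\varepsilon_0$, the following algorithm stops, and it reports $w$ and the extended path of an optimal match. If the optimum is unique, this path is $\overline{Q^*}$.*

1. $S:=D(\varepsilon_0)$.
2. $S':=S$; $\ \varepsilon:=\mu(S')$; $\ S:=D(\varepsilon)$.
3. *If $S\ne S'$, go to step 2. Otherwise report $\varepsilon$ and $\overline{S'}$.*

**Proof.** Ignore the stopping test for the moment, and put $S_1=D(\varepsilon_0)$, $w_i=\mu(S_i)$ and $S_{i+1}=D(w_i)$. There are finitely many matches, so there is a first $k\ge1$ with $w_{k+1}\ge w_k$. Then

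$$0\ \le\ \ell(S_{k+1})\,(w_{k+1}-w_k)\ \le\ \ell(Q^*)\,(w-w_k)\ \le\ 0, \tag{4}$$

by the choice of $k$, by (2) and by (1), in that order. Lengths are positive, so $w_{k+1}=w_k=w$, and hence $S_{k+2}=D(w)=S_{k+1}$.

The stopping condition $S_{i+1}=S_i$ therefore holds for $i=k+1$. It fails for $i<k$, where $w_{i+1}<w_i$. So the algorithm reports $\overline{S_k}$ or $\overline{S_{k+1}}$, together with its mean $w$. □

The same index $k$ gives the number of runs, without showing that the lengths decrease.

**Corollary 2** *Under the assumptions of Theorem 1, IDP makes at most $N+2$ DP runs. If the optimum is unique, it makes at most $N+1$.*

**Proof.** By (3), two outputs of DP with the same length have the same mean. Since $w_1>\dots>w_k$, the matches $S_1,\dots,S_k$ have distinct lengths in $\{1,\dots,N\}$, so $k\le N$. The algorithm stops by run $k+2$. If the optimum is unique, then $S_k=S_{k+1}=Q^*$ and it stops at run $k+1$. □

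**Proposition 3** *For every $N\ge1$ there are an instance with a unique optimum and an initial value for which IDP makes $N+1$ runs.*

**Proof.** Let $M$ have one state, let all transitions have cost $0$ (a case allowed in [10]), and let $x_n$ have cost $n!$. The matches are the intervals $[b,e]$, and the only optimal one is $[1,1]$. The interval $D(\varepsilon)$ minimizes

$$\sum_{n=b}^e(n!-\varepsilon).$$

For $\varepsilon_0>N!$ all terms are negative, so the first run returns $[1,N]$.

For $2\le m\le N$, the mean of $[1,m]$ lies strictly between $m!/m=(m-1)!$ and $m!$. With this mean as $\varepsilon$, the terms with $n<m$ are negative and the others are positive. The next run therefore returns $[1,m-1]$.

Thus run $N$ returns $[1,1]$. Run $N+1$, with $\varepsilon=1$, is the first to repeat its predecessor. □

## 4 Conclusions

Once the cost of an extended path is written as $N\varepsilon+\ell(Q)(\mu(Q)-\varepsilon)$, the theorem of Silaghi and Berinde reduces to the chain (4). That chain compares one run with one competitor, and it covers ties and arbitrary initial values without further argument.

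Compared with [10], all the preparatory lemmas disappear. Dinkelbach's argument is already short, so the saving there is smaller: its descent and optimality steps become one line, and the monotonicity of the denominators is no longer needed for the bound on the runs.

## 5 Acknowledgments

The algorithm and Theorem 1 are due to Silaghi and Berinde [10], as is the bound of order $N$. The general method is due to Dinkelbach [3]. The middle inequality of (4) is a rearrangement of inequality (8) of [10], and it also underlies Schaible's earlier estimate of the rate of convergence [7]. Our contribution is the arrangement in which a single use of it proves the whole theorem.

The count in Corollary 2 is a form of the familiar fact that a lower envelope of lines has at most one piece of each slope. Proposition 3 follows the pattern of known worst cases for projection onto a simplex, in which one element is discarded per iteration (see [1]). Only the abstracts of [8, 9] were available to us, so our comparison of proofs does not cover those two texts.

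## References

[1] L. Condat. Fast projection onto the simplex and the $\ell_1$ ball. *Mathematical Programming*, 158:575–585, 2016.

[2] D. Dadush, Z.K. Koh, B. Natura and L.A. Végh. An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. arXiv:2004.08634, 2020.

[3] W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13(7):492–498, 1967.

[4] A. Frank and K. Murota. Discrete decreasing minimization, Part I: Base-polyhedra with applications in network optimization. arXiv:1808.07600, 2018.

[5] K. Fountoulakis, M. Liu, D.F. Gleich and M.W. Mahoney. Flow-based algorithms for improving clusters: A unifying framework, software, and performance. arXiv:2004.09608, 2020.

[6] Y. Huang, D.F. Gleich and N. Veldt. Densest subhypergraph: Negative supermodular functions and strongly localized methods. arXiv:2310.13792, 2023.

[7] S. Schaible. Fractional programming. II, On Dinkelbach's algorithm. *Management Science*, 22(8):868–873, 1976.

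[8] M.C. Silaghi. Spotting subsequences matching an HMM using the average observation probability criteria with application to keyword spotting. *Proceedings of AAAI*, 2005.

[9] M.C. Silaghi. Iterative segmentation in keyword spotting: relation to fractional programming. Technical Report CS-2005-13, Florida Institute of Technology, 2005.

[10] M.C. Silaghi and V. Berinde. Iterative Dynamic Programming: a new solution for optimization problems. *Bul. Ştiinţ. Univ. Baia Mare, Ser. B, Matematică-Informatică*, 15(1–2):117–126, 1999.

[11] A.J. Viterbi. Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. *IEEE Transactions on Information Theory*, 13(2):260–269, 1967.
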